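\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, bm, natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\bin}[2]{\binom{#1}{\leqslant #2}}

\title{Branching Strategies Based on Higher-Order GNNs:\\ The Trade-off between Expressive Power and Tree Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are widely used to select branching variables in Mixed-Integer Linear Programming (MILP). Existing theory says which architectures can reproduce Strong Branching scores, but not how small a search tree an architecture can achieve. We study this question for Subgraph GNNs with $k$ anchors, on 0/1 MILPs of size $N$ whose smallest tree has $S$ leaves. For every fixed $k$ there is an exact threshold. If $S<2^{k+1}$, then $k$ anchors give trees of polynomial size. At $S=2^{k+1}$, every network bounded by the $(k+2)$-WL test can be forced to build $2^{N^{\Omega(1)}}$ leaves. For growing $k$ and $S\leqslant N$, the best achievable worst-case tree size is $2^{\Omega(N/(k+1))}$ when $k+1\leqslant c\log N$, and $N^{\Theta(\log N/\log k)}$ when $(\log N)^{1+\epsilon}\leqslant k\leqslant N^c$. Finally, the linear overhead of Subgraph GNNs is necessary up to logarithmic factors. On instances that Strong Branching solves with two leaves, message passing needs $\Omega(N/\log^8N)$ bits per node to obtain polynomial trees, even with identifiers, random features or subgraph sampling. All bounds are unconditional.
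\end{abstract}

\section{Introduction}

Planning, routing and scheduling problems are routinely written as \textbf{Mixed-Integer Linear Programming (MILP)} problems and solved by \textbf{Branch-and-Bound (B\&B)}. The running time of B\&B is governed by the size of its search tree, which can change exponentially with the choice of branching variables.

In \textbf{learning to branch}, this choice is made by a trained model, usually a Graph Neural Network (GNN) on the constraint--variable graph \citep{gasse}. The theory of these models has concentrated on imitating \textbf{Strong Branching}. Message-passing GNNs (MP-GNNs) represent the values of linear programs \citep{chenlp}. They do not represent Strong Branching scores in general, whereas second-order folklore GNNs (2-FGNNs) do \citep{chensb}. Common forms of global attention add no distinguishing power \citep{jahin}. \citet{zhou} proved that \textbf{Subgraph GNNs}, which run one MP-GNN for each of the $n$ variables, already represent the scores. In their experiments the extra power did not reliably shrink the trees, and the factor $n$ was prohibitive. They suggested looking for cheaper models of equal power, for example through subgraph sampling.

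Scores, however, are only a proxy. Strong Branching can be exponentially worse than the best tree \citep{dey}, and arbitrarily small errors in its scores can enlarge the tree exponentially \citep{chengbasu}. These results concern particular rules. Finding small trees is also hard under complexity assumptions \citep{ar,gp}, but such hardness does not compare one architecture with another. Two questions therefore remain. \emph{How small a tree can the best network of a given expressive power build? Can the cost of that power be avoided?}

In this work, we answer both questions in the worst case. We consider Subgraph GNNs with $k$ anchors: $k=0$ gives MP-GNNs, $k=1$ contains the model of \citet{zhou}, and $k$ anchors are bounded by the $(k+2)$-dimensional Weisfeiler--Leman (WL) test. Let $N$ be the size of an instance and $S$ the number of leaves of its smallest tree.
\begin{itemize}
\item \textbf{A guarantee against the optimal tree.} If $S<2^{k+1}$, then $k$ anchors give at most $S(n+1)^r$ leaves, where $r$ is the largest integer with $\sum_{i\leqslant r}\binom{k+1}{i}\leqslant S$ (Theorem~\ref{thm:upper}).
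\item \textbf{An exact threshold.} For fixed $k$ and $S=2^{k+1}$, every rule bounded by $(k+2)$-WL can be forced to build $2^{N^{\Omega(1)}}$ leaves, whatever its depth, width or training objective (Theorem~\ref{thm:threshold}). Each added anchor thus turns some such trees into polynomial ones. Subgraph GNNs and 2-FGNNs already fail at $S=4$.
\item \textbf{A tight trade-off.} For $S\leqslant N$ and $(\log N)^{1+\epsilon}\leqslant k\leqslant N^c$, the best achievable tree size is $N^{\Theta(\log N/\log k)}$ (Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:main}). Polynomial trees for all these instances are possible exactly when $k=N^{\Omega(1)}$.
\item \textbf{The linear overhead is necessary.} Message passing with $N^{1-\epsilon}$ bits per node builds $2^{N^{\Omega(\epsilon)}}$ leaves on instances that a Subgraph GNN of constant depth and width solves with two leaves. Identifiers, random features and subgraph sampling do not help (Theorem~\ref{thm:cost}).
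\end{itemize}
To our knowledge, these are the first bounds that relate the levels of the WL hierarchy to B\&B tree size.

The proofs draw on several earlier ideas. The bound $n^{O(\log S)}$ is classical for decision trees \citep{eh} and tree-like resolution \citep{bp}, and \citet{kullmann} obtains it by nested probing. Our upper bound interpolates between that method and exact search. The indistinguishable programs follow the principle of \citet{cfi}, which \citet{ad} used for inapproximability. \citet{ar} connected proof search with small satisfying assignments of monotone circuits. Hashing and list recovery have been used to create gaps for that problem and for set cover \citep{marx,linzheng}. The last result uses the communication method of \citet{loukas}; a related conditional bound for failed-literal detection is due to \citet{jk}.

\section{Preliminaries}

Logarithms are binary, and $\bin{a}{b}=\sum_{i=0}^{b}\binom ai$.

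\subsection{Mixed-integer linear programming}

\begin{definition}[0/1 MILP]
An \textbf{instance} $G$ is a problem
\begin{align}
\min\ \bm c^T\bm x\quad\text{such that}\quad \bm A\bm x\leqslant\bm b,\quad \bm l\leqslant\bm x\leqslant\bm u,\quad x_j\in\{0,1\}\ \ (j\in I),
\end{align}
with $\bm A\in\mathbb R^{m\times n}$ and $[l_j,u_j]=[0,1]$ for $j\in I$. Its \textbf{size} is $m+n$, and its optimal value is $z^*$. Infeasible problems have value $+\infty$.
\end{definition}

\subsection{Branching and tree size}

A \textbf{literal} is a pair $(j,\beta)\in I\times\{0,1\}$. For a set $\rho$ of literals, the subproblem $G|\rho$ has $u_j=0$ if $(j,0)\in\rho$, and $l_j=1$ if $(j,1)\in\rho$. A binary variable that does not occur in $\rho$ is \textbf{free}. We write $\rho+(j,\beta)$ for $\rho\cup\{(j,\beta)\}$. The set $\rho$ is \textbf{closed} if the LP relaxation of $G|\rho$ has value at least $z^*$, and \textbf{open} otherwise. Inconsistent sets, complete assignments and supersets of closed sets are closed.

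\begin{definition}[B\&B tree]
A \textbf{tree} for $\rho$ has root $\rho$. Closed nodes are leaves. An open node $\sigma$ has the two children $\sigma+(j,0)$ and $\sigma+(j,1)$ for some free $j$. The \textbf{size} of a tree is its number of leaves. The least size is $\opt(\rho)$, and $\opt(G)=\opt(\emptyset)$.
\end{definition}

Restricting a tree shows that $\opt(\rho')\leqslant\opt(\rho)$ for $\rho\subseteq\rho'$. A \textbf{branching rule} draws $j$ from a distribution determined by the current subproblem and $z^*$, independently at different nodes.

The definition contains two conventions. First, an optimal incumbent is given, which separates branching from node selection and primal heuristics. Second, any free binary variable may be selected. Our upper bound uses this freedom. It makes no difference to the lower bounds, because in all our hard instances every free variable is fractional in every optimal LP solution of every open node.

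\subsection{Strong branching}

\textbf{Strong Branching} computes, for each candidate $j$, the gains $\Delta_j^-$ and $\Delta_j^+$ of the LP value in the two children. It selects a candidate that maximizes their product, or a fixed convex combination of their minimum and maximum.

\section{Theoretical results}

\subsection{Representing MILP problems as graphs}

We identify a problem with its weighted bipartite graph. The graph has a set $V$ of constraint nodes with features $F_i=b_i$, a set $W$ of variable nodes with features $F_j=(c_j,l_j,u_j,1_{j\in I})$, and an edge of weight $A_{ij}$ whenever $A_{ij}\neq0$. Features also record the side of the node, and infinite values are encoded by flags. The neighbors of $v$ form the set $\mathcal N(v)$.

We use the game description of the WL test \citep{cfi,hella}.

\begin{definition}[Bijective $p$-pebble game]
Two graphs carry at most $p$ pairs of pebbles. In each round Spoiler removes pairs as he likes, leaving fewer than $p$. Duplicator names a bijection $\pi$ between the node sets, and Spoiler places a pair on some $(v,\pi(v))$. Duplicator wins if the pebbled pairs always preserve equality, features and edge weights. The graphs are \textbf{$p$-equivalent} if she wins from the empty position.

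A branching rule is \textbf{$p$-WL-bounded} if, at every node $\rho$, it gives equal probability to any free variables $j,j'$ such that Duplicator wins on $(G|\rho,G|\rho)$ from the position $(j,j')$.
\end{definition}

In this numbering, color refinement is 2-WL, and $(p-1)$-FGNNs are bounded by $p$-WL \citep{maron}. A network defines a rule by selecting a free variable of highest score, with uniformly random tie-breaking, or by sampling from a softmax of the scores.

\subsection{Subgraph neural networks with several anchors}

The following model is a bipartite version of subgraph networks with several marked nodes \citep{qian}, with an exchange between subgraphs as in \citet{zhang}.

\begin{definition}[$k$-anchor GNN]\label{def:gnn}
The network keeps a vector $h^l(\bm a,v)$ for each tuple of \textbf{anchors} $\bm a\in W^k$ and each $v\in V\cup W$.
\begin{itemize}
\item The vector $h^0(\bm a,v)$ is a learnable function of $F_v$, $z^*$ and $1_{v=a_1},\ldots,1_{v=a_k}$.
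\item The vector $h^{l+1}(\bm a,v)$ is a learnable function of
\begin{align}
h^l(\bm a,v),\quad \sum_{u\in\mathcal N(v)}f^l\big(h^l(\bm a,u),A_{uv}\big),\quad \sum_{u\in V\cup W}h^l(\bm a,u),\quad \big(h^l(\bm a[i\leftarrow v],v)\big)_{i=1}^k .
\end{align}
Here $f^l$ is learnable, $A_{uv}$ is the weight of the edge $uv$, and $\bm a[i\leftarrow v]$ is $\bm a$ with $a_i$ replaced by $v$. The last $k$ vectors are the \textbf{exchange terms}. They are zero for $v\in V$.
\item The score of $j\in W$ is the first coordinate of the final vector at $((j,\ldots,j),j)$.
\end{itemize}
All learnable functions are MLPs.
\end{definition}

\begin{lemma}\label{lem:bounded}
The rule defined by a $k$-anchor GNN is $(k+2)$-WL-bounded.
\end{lemma}
\begin{proof}
We show by induction on $l$ that $h^l(\bm a,v)=h^l(\bm a',v')$ whenever Duplicator wins from the position that pairs $(\bm a,v)$ with $(\bm a',v')$. This is clear for $l=0$. One pebble pair is spare, and her bijection for it matches the summands of both sums. The exchange terms involve only nodes that are already pebbled.
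\end{proof}

\subsection{Subgraph GNNs provably compete with the smallest tree}

For $1\leqslant s<2^{k+1}$, put
\begin{align}
r(k,s)=\max\Big\{r\geqslant0:\ \bin{k+1}{r}\leqslant s\Big\}.
\end{align}

\begin{theorem}\label{thm:upper}
For every $k\geqslant0$ and every finite dataset $\mathcal D$ of instances, there is a $k$-anchor GNN with the following property. On every $G\in\mathcal D$ with $S=\opt(G)<2^{k+1}$, branching on a free variable of highest score gives a tree of size at most
\begin{align}
S\,(n+1)^{r(k,S)},
\end{align}
however ties are broken.
\end{theorem}

In particular, the tree is optimal if $S\leqslant k+1$. For $1\leqslant r\leqslant k$, the number $\bin{k+1}{r}$ is at least $2^r$ and at least $((k+1)/r)^r$. So for $S\geqslant2$,
\begin{align}\label{eq:rbound}
r(k,S)\leqslant\min\Big\{\log S,\ \frac{\log S}{\log((k+1)/\log S)}\Big\}.
\end{align}

Before the proof, we define families $\cP_{i,s}$ of literal sets for $i\geqslant0$ and $1\leqslant s<2^{i+1}$. Membership in $\cP_{i,s}$ is a relaxation of $\opt(\rho)\leqslant s$ that $i$ anchors can test. The idea is to spend anchors only on branchings whose two subtrees are both large. Branchings with one small subtree are all performed, whether or not they are useful.

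Let $\cP_{0,1}$ consist of the closed sets, and put $\cP_{i,0}=\emptyset$. For $i\geqslant1$, let $r=r(i,s)$ and $s^-=\bin ir-1$. Then $s^-<\min\{s,2^i\}$. A \textbf{split} of $s$ is a pair of integers $s_0,s_1>s^-$ with $s_0+s_1\leqslant s$. By Pascal's identity, each part of a split satisfies
\[
s_\beta<\bin{i+1}{r+1}-\bin ir=\bin i{r+1}\leqslant2^i .
\]
Consequently,
\begin{align}\label{eq:drop}
r(i-1,s_\beta)\leqslant r,\qquad\text{and}\qquad r(i-1,s^-)\leqslant r-1\ \text{ if }s^-\geqslant1.
\end{align}
Let $\bar\rho$ be the least superset of $\rho$ such that, for all literals $(j,\beta)$,
\begin{align}\label{eq:probe}
\bar\rho+(j,\beta)\in\cP_{i-1,s^-}\ \Longrightarrow\ (j,1-\beta)\in\bar\rho .
\end{align}
We put $\rho$ in $\cP_{i,s}$ if $\bar\rho$ is closed, or if there are $j\in I$ and a split with $\bar\rho+(j,\beta)\in\cP_{i-1,s_\beta}$ for both $\beta$. By induction on $i$, the set $\bar\rho$ is well defined and monotone in $\rho$, and each family contains all supersets of its members.

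\begin{lemma}\label{lem:complete}
If $\opt(\rho)\leqslant s<2^{i+1}$, then $\rho\in\cP_{i,s}$.
\end{lemma}
\begin{proof}
We use induction on $i$; the case $i=0$ holds by definition. Suppose that $\bar\rho$ is open. An optimal tree for $\bar\rho$ first branches on a free variable $j$, with subtree sizes $s_0+s_1\leqslant s$. If $s_\beta\leqslant s^-$, then the induction hypothesis and \eqref{eq:probe} give $(j,1-\beta)\in\bar\rho$, although $j$ is free. Hence $(s_0,s_1)$ is a split, and the induction hypothesis applies to both children.
\end{proof}

We also need Theorem 3.1 of \citet{chenlp}: two LPs of equal dimensions that receive equal outputs from all MP-GNNs with a global sum readout have the same optimal value in $\mathbb R\cup\{\pm\infty\}$. On a finite set of LPs, we can run in parallel one separating network for each pair with different values; dimensions are separated by counting nodes. Thus \emph{on any finite set of LPs, the output of a single MP-GNN determines the optimal value}.

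\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The rule.} Consider a node $\rho$ with $\nu$ free variables. Among all pairs $(i,s)$ with $i\leqslant k$ and $\rho\in\cP_{i,s}$, choose one that minimizes $s(\nu+1)^{r(i,s)}$, and call the minimum $t(\rho)$. Break ties by the least $i$, then the least $s$. Such a pair exists, because every node lies in $\cP_{k,S}$ by Lemma~\ref{lem:complete}.

Let $\rho$ be open, so that $i\geqslant1$. Call a free variable $j$ \textbf{good} if
\begin{itemize}
\item[(A)] $\rho+(j,\beta)\in\cP_{i-1,s^-}$ for some $\beta$, or
\item[(B)] there is a split with $\rho+(j,\beta)\in\cP_{i-1,s_\beta}$ for both $\beta$.
\end{itemize}
A good variable exists. Indeed, by \eqref{eq:drop} and the choice of $(i,s)$, the set $\rho$ lies neither in $\cP_{i-1,s^-}$ nor in $\cP_{i-1,s_\beta}$ for any part $s_\beta$ of a split. If $\bar\rho\neq\rho$, there is a literal $(j,1-\beta)\notin\rho$ with $\rho+(j,\beta)\in\cP_{i-1,s^-}$. Then also $(j,\beta)\notin\rho$, so $j$ is free and (A) holds. If $\bar\rho=\rho$, the definition of $\cP_{i,s}$ gives a variable $j$ as in (B). Neither of its two children equals $\rho$, so $j$ is free.

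\emph{The tree size.} We claim that branching on good variables gives at most $t(\rho)$ leaves below $\rho$. This is clear for closed nodes. For open nodes we use induction on $\nu$, with $r=r(i,s)$. In case (A) the other child remains in $\cP_{i,s}$, so by \eqref{eq:drop} there are at most
\[
s^-\nu^{r-1}+s\nu^r\leqslant s(\nu+1)^r
\]
leaves. In case (B) there are at most $(s_0+s_1)\nu^r\leqslant s(\nu+1)^r$. At the root, $t(\emptyset)\leqslant S(n+1)^{r(k,S)}$.

\emph{The network.} The possible inputs are the finitely many subproblems $G|\rho$ with $G\in\mathcal D$. An MLP can interpolate any function on a finite set, and networks can be run in parallel or in sequence while keeping earlier features.

Consider a literal set $\sigma\supseteq\rho$ that depends only on the input and on the anchors $a_1,\ldots,a_d$. Call it \textbf{$d$-available} if some network computes the two bits $1_{(v,\beta)\in\sigma}$ at every $(\bm a,v)$. We show by induction on $i$ that, if $\sigma$ is $d$-available and $i+d\leqslant k$, then some network computes the bit $1_{\sigma\in\cP_{i,s}}$ at every $(\bm a,v)$.

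For $i=0$, change the bound features according to $\sigma$, run an MP-GNN that determines the LP value of $G|\sigma$, and compare with $z^*$.

For $i\geqslant1$, the set $\sigma+(a_{d+1},\beta)$ is $(d+1)$-available; we take it to be $\sigma$ if $a_{d+1}\notin I$. By induction we can compute its membership in each $\cP_{i-1,s'}$. Exchange term $d+1$ then tells every $(\bm a,v)$ with $v\in I$ whether $\sigma+(v,\beta)\in\cP_{i-1,s'}$. These bits no longer depend on $a_{d+1}$. Hence one simultaneous round of the additions \eqref{eq:probe} turns a $d$-available set into a $d$-available set. After $2n$ rounds we obtain $\bar\sigma$. We test whether it is closed, test its children in the same way as before, and use a global sum to detect a suitable variable $j$. This completes the induction.

The set $\rho$ is $0$-available. So a network can determine the chosen pair $(i,s)$, give score $1$ to the good variables, and give score $0$ to all others.
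\end{proof}

\subsection{Indistinguishable programs force large trees}

All our hard instances are built from the following objects.

\begin{definition}[Horn program]
A \textbf{program} $\Pi$ has binary variables $x_j$, \textbf{atoms}, and \textbf{clauses} $g_1\wedge\cdots\wedge g_d\to g$ between distinct atoms, with $d\geqslant0$. The atoms include an output $\out$ and inputs $\at Z_{j,0},\at Z_{j,1}$. No input is the conclusion of a clause. The program \textbf{accepts} $\rho$ if its clauses derive $\out$ from $\{\at Z_{j,\beta}:(j,\beta)\in\rho\}$, and \textbf{rejects} $\rho$ otherwise.

We regard atoms as continuous variables in $[0,1]$, subject to
\begin{align}\label{eq:horn}
1-2x_j\leqslant\at Z_{j,0},\qquad 2x_j-1\leqslant\at Z_{j,1},\qquad g_1+\cdots+g_d-g\leqslant d-1 .
\end{align}
The \textbf{graph} of $\Pi$ is the bipartite graph of this system, with three extra features that mark $\out$, the atoms $\at Z_{j,0}$ and the atoms $\at Z_{j,1}$. It has $|\Pi|$ nodes.
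\end{definition}

Take disjoint programs $\Pi_0,\ldots,\Pi_M$, called \textbf{blocks}, with sets $I_0,\ldots,I_M$ of binary variables whose union is $I$. For an integer $r\geqslant1$, the instance $G(\Pi_0,\ldots,\Pi_M;r)$ minimizes a continuous variable $z\geqslant0$ subject to \eqref{eq:horn} and two \textbf{coupling rows} for each block $i$:
\begin{align}\label{eq:couple}
z\geqslant\out_i,\qquad 2rz\geqslant2\sum_{j\in I_i}\at Z_{j,0}+\frac1{|I|}\sum_{j\in I}(\at Z_{j,0}+\at Z_{j,1}).
\end{align}
A set of literals of one program is \textbf{terminal} if it is accepted or fixes at least $r$ variables to $0$.

\begin{lemma}\label{lem:horn}
Suppose that $\Pi_0$ accepts every complete assignment. Then $z^*=1$, and a consistent set $\rho$ is closed if and only if its part in some block is terminal. If $\rho$ is open, every optimal LP solution has $x_j=1/2$ for all free $j$.
\end{lemma}
\begin{proof}
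Derived atoms equal $1$ at every feasible point, so a terminal block forces $z\geqslant1$. Conversely, set the free variables to $1/2$, the derived atoms to $1$ and all other atoms to $0$. This satisfies \eqref{eq:horn} and minimizes all atoms simultaneously. If no block is terminal, it allows $z\leqslant(2r-1)/(2r)$. In that case a free $x_j\neq1/2$ would increase the right side of the second coupling row of every block, so it is not optimal. Finally, $\Pi_0$ forces $z\geqslant1$ at every integer point, and the all-ones assignment allows $z=1$.
\end{proof}

Let $s_r(\Pi,\rho)\in\mathbb N\cup\{\infty\}$ be the least number of leaves of a decision tree on the variables of $\Pi$ that starts from $\rho$ and has only terminal leaves.

Branching changes the graph and breaks its symmetries, so indistinguishability at the root is not enough for a lower bound. The next lemma overcomes this by hiding one easy block among many hard ones.

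\begin{lemma}\label{lem:decoy}
Let $\Pi^+$ and $\Pi^-$ have $p$-equivalent graphs. Suppose that $\Pi^+$ rejects $\emptyset$ and accepts every complete assignment, and that $s_r(\Pi^-,\{\lambda\})\geqslant H\geqslant2$ for every literal $\lambda$. Let $G=G(\Pi^+,\Pi^-,\ldots,\Pi^-;r)$, with $M$ copies of $\Pi^-$. Then $G$ has size $(M+1)(|\Pi^+|+2)+1$ and $\opt(G)\leqslant s_r(\Pi^+,\emptyset)$. Every $p$-WL-bounded rule has expected tree size at least
\[
\frac{\min\{H,2^M\}}{M+1}.
\]
\end{lemma}
\begin{proof}
The bound on $\opt(G)$ follows from Lemma~\ref{lem:horn}. Call the copies of $\Pi^-$ \textbf{decoys}, and call a block \textbf{untouched} if all its variables are free.

Suppose that block $0$ and a decoy $i$ are both untouched at $\rho$. On $(G|\rho,G|\rho)$, Duplicator plays her winning strategy from block $0$ to block $i$, and its mirror image from block $i$ to block $0$. She swaps the coupling rows of these two blocks and fixes all other nodes. The weight between a block node and a coupling row depends only on the features of the node and on whether the row belongs to the same block. So this strategy wins. Its first bijection pairs the binary variables of the two blocks. Hence the rule branches in block $0$ and in block $i$ with equal probability.

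Now let $\rho$ be a node where block $0$ and exactly $u$ decoys are untouched. Let $\mu(\rho)$ be the minimum of $H$, $2^u$ and the numbers $s_r(\Pi^-,\rho_i)$, where $\rho_i$ ranges over the parts of $\rho$ in touched decoys. We prove, by induction on the number of free variables, that the expected number of leaves below $\rho$ is at least $\mu(\rho)/(u+1)$.

This is trivial if $\mu(\rho)=1$. Otherwise $u\geqslant1$ and no block is terminal, so $\rho$ is open. If the rule branches in a touched decoy, then $u$ is unchanged, and the values of $\mu$ at the two children sum to at least $\mu(\rho)$. This gives the bound. Conditioned on branching in an untouched block, the rule picks a decoy with probability $u/(u+1)$. Both children then have $u-1$ untouched decoys and $\mu\geqslant\mu(\rho)/2$. The conditional expectation is therefore at least
\[
\frac u{u+1}\cdot2\cdot\frac{\mu(\rho)/2}{u}=\frac{\mu(\rho)}{u+1}.
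\]
Taking $\rho=\emptyset$ proves the lemma.
\end{proof}

The proof also covers networks that break ties by the least index. If block $0$ is numbered last, it is never selected while an untouched decoy remains.

A \textbf{switch} is an atom $\at X$ with its own binary variable $x_j$ and the two clauses $\at Z_{j,0}\to\at X$ and $\at Z_{j,1}\to\at X$. It is \textbf{on} once $x_j$ is fixed to either value. A \textbf{$(p,\ell,L)$-pair} consists of programs $\Pi^+,\Pi^-$ with $p$-equivalent graphs that use their variables only through switches, such that
\begin{itemize}
\item $\Pi^+$ rejects $\emptyset$, and accepts as soon as a certain set of $\ell$ switches is on;
\item $\Pi^-$ rejects whenever at most $L$ switches are on.
\end{itemize}

\begin{lemma}\label{lem:pair}
Given a $(p,\ell,L)$-pair and $2\leqslant r\leqslant L+1$, there is an instance $G$ of size $(L+1)(|\Pi^+|+2)+1$ with $\opt(G)\leqslant\bin\ell r$ on which every $p$-WL-bounded rule has expected tree size at least $\bin L{r-1}/(L+1)$.
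\end{lemma}
\begin{proof}
By Pascal's identity, the binary tree whose paths stop after $a$ steps or at their $b$-th zero has $\bin ab$ leaves. Branching on the $\ell$ special switches gives $s_r(\Pi^+,\emptyset)\leqslant\bin\ell r$. In $\Pi^-$, a path that starts from one literal needs at least $L$ further steps or at least $r-1$ further zeros to become terminal. Apply Lemma~\ref{lem:decoy} with $H=\bin L{r-1}$ and $M=L$.
\end{proof}

We will prove equivalence with the following form of the argument of \citet{cfi}.

\begin{lemma}\label{lem:shift}
Let two graphs have the same node set, partitioned into \textbf{types}, and let a group $\Gamma$ act on each type. Suppose that each set $P$ of at most $p$ types is assigned a subset $\Gamma_P\subseteq\Gamma$, with $\Gamma_\emptyset\neq\emptyset$, such that:
\begin{itemize}
\item[(i)] $\Gamma_P\subseteq\Gamma_{P'}$ whenever $P'\subseteq P$;
\item[(ii)] each $\gamma\in\Gamma_P$ is an isomorphism between the two subgraphs induced by the types in $P$;
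\item[(iii)] if $|P|<p$, $\gamma\in\Gamma_P$ and $\tau$ is a type, then some $\gamma_\tau\in\Gamma_{P\cup\{\tau\}}$ acts like $\gamma$ on the types in $P$.
\end{itemize}
Then the graphs are $p$-equivalent.
\end{lemma}
\begin{proof}
Duplicator keeps the pebbled pairs consistent with some $\gamma\in\Gamma_P$, where $P$ is the set of pebbled types. Removing pebbles preserves this by (i). Her bijection acts as $\gamma_\tau$ on each type $\tau$, so placing a pebble preserves it by (iii). By (ii), she never loses.
\end{proof}

A switch comes with seven private nodes: its variable, two inputs and four rows. In what follows, these nodes belong to the type of the switch and move with it.

\subsection{The threshold $2^{k+1}$ is exact}

For fixed $k$, Theorem~\ref{thm:upper} gives $O(n^k)$ leaves whenever $\opt(G)<2^{k+1}$. One more leaf in the optimal tree destroys this guarantee.

\begin{theorem}\label{thm:threshold}
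\leavevmode
\begin{itemize}
\item[(a)] For every fixed $k\geqslant0$ and all large $N$, there is an instance $G$ of size at most $N$ with $\opt(G)\leqslant2^{k+1}$ on which every $(k+2)$-WL-bounded rule has expected tree size at least $2^{N^{1/(2(k+2)^2)}}$.
\item[(b)] There is an absolute constant $C$ such that, for all $k\geqslant0$ and $N\geqslant C(k+1)$, there is an instance $G$ of size at most $N$ with $\opt(G)\leqslant2^{C(k+1)}$ on which every $(k+2)$-WL-bounded rule has expected tree size at least $2^{N/(C(k+1))}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\ell=k+1$ and $p=\ell+1$. We construct a $(p,\ell,L)$-pair for every large $L$. Take a power of two $q$ with $2L^{2\ell}\leqslant q<4L^{2\ell}$, and partition $\F_q$ into pairs $\{\alpha_e,\alpha'_e\}$, $1\leqslant e\leqslant q/2$. There is a switch $\at X_{i,f}$ for each $1\leqslant i\leqslant\ell$ and each polynomial $f$ over $\F_q$ of degree at most $\ell$. For $\delta\in\F_q^{q/2}$, the clauses are
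\begin{align}
\at X_{i,f}&\to\at Y_{i,\theta}(f(\theta))&&(\theta\in\F_q),\label{eq:a1}\\
\textstyle\bigwedge_i\at Y_{i,\alpha_e}(a_i)&\to\textstyle\at U_e(\sum_ia_i)&&(a\in\F_q^\ell),\label{eq:a2}\\
\textstyle\at U_e(\delta_e+\sum_ib_i)\wedge\bigwedge_i\at Y_{i,\alpha'_e}(b_i)&\to\at T_e&&(b\in\F_q^\ell),\label{eq:a3}\\
\textstyle\bigwedge_e\at T_e&\to\out.
\end{align}

\emph{The gap.} For $\Pi^+$ take $\delta=0$. It rejects $\emptyset$, and accepts when the $\ell$ switches $\at X_{i,0}$ are on. For $\Pi^-$ choose $\delta$ uniformly at random. A fixed set of at most $L$ switches derives $\at T_e$ for at most $L^{2\ell}\leqslant q/2$ values of $\delta_e$. It is therefore accepted with probability at most $2^{-q/2}\leqslant2^{-L^2}$. There are $2^{O_k(L\log L)}$ such sets, so some $\delta$ rejects them all.

\emph{Equivalence.} Let $\Gamma$ be the additive group of $\ell$-tuples of polynomials of degree at most $\ell$. An element $\gamma$ adds $\gamma_i$ to $f$ in the switches and in \eqref{eq:a1}. It adds $\gamma_i(\theta)$ to the argument of $\at Y_{i,\theta}$, and $\sum_i\gamma_i(\alpha_e)$ to the argument of $\at U_e$. It adds $\gamma_i(\alpha_e)$ to $a_i$ in \eqref{eq:a2}, and $\gamma_i(\alpha'_e)$ to $b_i$ in \eqref{eq:a3}. The remaining nodes are fixed. The types are as follows.
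\begin{itemize}
\item For each $i$, the switches and clauses \eqref{eq:a1} with index $i$ form the \textbf{full type} of $i$.
\item For each $\theta$, all other nodes whose shift was defined by evaluation at $\theta$ form the \textbf{point type} of $\theta$.
\item The remaining nodes form one further type.
\end{itemize}
As a map from $\Pi^+$ to $\Pi^-$, the element $\gamma$ preserves all adjacencies except possibly those between the atoms $\at U_e(\cdot)$ and the clauses \eqref{eq:a3} with index $e$. It preserves these if
\begin{align}\label{eq:test}
\sum_i\big(\gamma_i(\alpha_e)+\gamma_i(\alpha'_e)\big)=\delta_e .
\end{align}
Let $\Gamma_P$ consist of the $\gamma$ that satisfy \eqref{eq:test} whenever $P$ contains the point types of both $\alpha_e$ and $\alpha'_e$. Conditions (i) and (ii) of Lemma~\ref{lem:shift} hold.

For (iii), suppose that adding $\tau$ imposes a new equation $e$. Then $\tau\notin P$ is the type of one point $\theta$ of pair $e$, and $P$ contains the type of the other point. As $|P|\leqslant\ell$, some index $i$ has its full type outside $P$. Add to $\gamma_i$ a polynomial that vanishes at the at most $\ell$ points whose types lie in $P$, and whose value at $\theta$ makes \eqref{eq:test} true. This changes neither the action on $P$ nor the earlier equations.

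\emph{Parameters.} We have $|\Pi^+|=O_k(q^{\ell+2})=O_k(L^{2p^2-2})$. Apply Lemma~\ref{lem:pair} with $L=2\lceil N^{1/(2p^2)}\rceil$ and $r=L+1$. For large $N$ the instance has size $O_k(L^{2p^2-1})\leqslant N$, its optimal tree has at most $2^\ell$ leaves, and the lower bound is $2^L/(L+1)\geqslant2^{L/2}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p=k+2$. Take a simple $4$-regular graph with edge expansion at least an absolute constant $\eta>0$, on $\Theta(p)$ vertices, more than $8p/\eta$ of them. Deleting at most $4p$ edges leaves a component with more than half of the vertices. Otherwise, summing the expansion bound over all components would give more than $4p$ deleted edges.

For each edge $e$ and each $a\in\F_2$, introduce a variable $x_{(e,a)}$ and the clauses $\at Z_{(e,a),\beta}\to\at Y_e(a+\beta)$. For each vertex $v$, with edges $e_1,\ldots,e_4$, and each $a\in\F_2^3$, add
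\[
\at Y_{e_1}(a_1)\wedge\at Y_{e_2}(a_2)\wedge\at Y_{e_3}(a_3)\wedge\at Y_{e_4}(a_1+a_2+a_3+\delta_v+1)\to\out .
\]
The program accepts when the derived edge values violate one of the equations $\sum_{e\ni v}y_e=\delta_v$.

For $\Pi^+$ let $\delta$ be the indicator of one vertex. The equations are then inconsistent, so fixing all $x_{(e,0)}$ forces acceptance. This takes $2^{O(p)}$ leaves. For $\Pi^-$ let $\delta=0$. Both constant vectors $y$ satisfy its equations. The two assignments $x_{(e,a)}=a+y_e$ are therefore rejected, and every literal belongs to one of them. If $r$ exceeds the number of variables, we may take $H=\infty$.

Let $\gamma$ range over the $\F_2$-valued edge vectors, and let it add $\gamma_e$ to every value associated with $e$. The clauses of a vertex form one type, the nodes belonging to an edge form one type, and $\out$ is a type. Given $P$, delete the edges in $P$ and the edges at vertices in $P$, and let $K_P$ be the large component. Let $\Gamma_P$ consist of the $\gamma$ that violate exactly one equation of $\Pi^+$, at a vertex of $K_P$. Then $0\in\Gamma_\emptyset$, and (i) holds. Vertices in $P$ are isolated after the deletion, so $\gamma$ satisfies their equations, which gives (ii). For (iii), flip $\gamma$ along a path in $K_P$ from the violated vertex to a vertex of $K_{P\cup\{\tau\}}$.

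The programs have $O(p)$ nodes. For $C$ large enough, Lemma~\ref{lem:decoy} applies with $M=\Theta(N/p)$ and $M\geqslant6$. It gives the bound $2^M/(M+1)\geqslant2^{M/2}$.
\end{proof}

\subsection{Above the threshold, the exponent is $\log S/\log k$}

For $k\geqslant(\log S)^{1+\epsilon}$, inequality \eqref{eq:rbound} bounds the exponent in Theorem~\ref{thm:upper} by $O_\epsilon(\log S/\log k)$. We now prove a matching lower bound.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $c>0$ such that the following holds for all large $N$. If $\log N\leqslant k\leqslant N^c$ and $k^{1/c}\leqslant S<2^{k+1}$, then there is an instance $G$ of size at most $N$ with $\opt(G)\leqslant S$ on which every $(k+2)$-WL-bounded rule has expected tree size at least $N^{c\log S/\log k}$.
\end{theorem}

The pairs of Theorem~\ref{thm:threshold}(a) have $L^{\Theta(p^2)}$ nodes, which is too many when $p$ grows. We need pairs whose size is a fixed polynomial in $L$.

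\begin{lemma}\label{lem:gap}
Let $p\geqslant2$, and let $K\leqslant L$ be powers of two with $L\geqslant2$ and $K\geqslant28p\log L$. Then there is a $(p,K^4,L)$-pair with $|\Pi^+|\leqslant L^{24}$.
\end{lemma}

The proof relies on the following expander.

\begin{lemma}[\citealp{guv}, Theorem 3.3]\label{lem:guv}
Let $Q$ be an irreducible polynomial of degree $K$ over $\F_q$, and let $h,d$ be positive integers. For $t\in\F_q$ and a polynomial $y$ over $\F_q$ of degree less than $K$, put
\[
g_t(y)=\big((y^{h^i}\bmod Q)(t)\big)_{0\leqslant i<d}\in\F_q^d .
\]
Every set $Y$ of at most $h^d$ such polynomials satisfies $\sum_t|g_t(Y)|\geqslant\big(q-(K-1)(h-1)d\big)|Y|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The switches will describe hash values of the prefixes of a vector $y\in\F_2^K$. If few switches are on, few vectors fit them. The program tracks these vectors by short fingerprints and checks a linear system on them. Each node depends on only $O(\log L)$ linear forms in $y$, so $p$ pebbles cannot tell whether the system is solvable. Note that the hypotheses imply $L\geqslant512$.

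\emph{Step 1: three families of $\F_2$-linear maps.} Identify $y\in\F_2^K$ with the polynomial that has coefficients $y_1,\ldots,y_K$.

The \textbf{hashes} are the maps $g_t$ of Lemma~\ref{lem:guv} with $q=K^3$, $h=K$ and the least $d$ such that $K^d>L$. They are $\F_2$-linear because $h$ and $q$ are powers of two. Since $K^d\leqslant L^2$, their range has at most $L^6$ elements. Since $d\leqslant K$, we have
\begin{align}\label{eq:expand}
\sum_t|g_t(Y)|\geqslant|Y|\qquad\text{whenever }|Y|\leqslant L+1 .
\end{align}

The \textbf{fingerprints} are the $L^3$ evaluation maps $y\mapsto y(\theta)$ with $\theta\in\F_{L^3}$. Two distinct vectors collide under fewer than $K$ of them. So on any set of at most $L$ vectors, some fingerprint is injective.

The \textbf{tests} are linear forms $w_0,\ldots,w_p:\F_2^K\to\F_2$ with $\sum_ew_e=0$. We fix them in Step 4. Maps with different indices count as different, even if they agree as functions.

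\emph{Step 2: the programs.} Below, $1\leqslant i\leqslant K$, and $\bm e_i$ is the $i$-th unit vector. The symbols $\phi,\phi'$ range over fingerprints, and $\psi$ ranges over all three families. The \textbf{values} $a,a',b$ range over the codomain of the map that they follow, and $\beta$ is a value in $\F_2$. There is an atom for every choice of these parameters. The atoms $\at X_i(g_t,b)$ are switches. For $\delta\in\F_2^{p+1}$, the clauses are
\begin{align}
&\to\at R_0(\phi,0;\psi,0),\label{eq:r0}\\
\at R_{i-1}(\phi,a;\psi,b)&\to\at A_i(\phi,a,\beta;\psi,b+\beta\psi(\bm e_i)),\label{eq:r1}\\
\at A_i(\phi,a,\beta;g_t,b)\wedge\at X_i(g_t,b)&\to\at B_i(\phi,a,\beta;g_t),\label{eq:r2}\\
\at A_i(\phi,a,\beta;\phi',a')\wedge\at A_i(\phi,a,\beta;\psi,b)\wedge\textstyle\bigwedge_t\at B_i(\phi,a,\beta;g_t)&\to\at C_i(\phi;\phi',a';\psi,b),\label{eq:r3}\\
\textstyle\bigwedge_\phi\at C_i(\phi;\phi',a';\psi,b)&\to\at R_i(\phi',a';\psi,b),\label{eq:r4}\\
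\textstyle\bigwedge_e\at R_K(\phi,a;w_e,\delta_e)&\to\at D(\phi),\label{eq:r5}\\
\textstyle\bigwedge_\phi\at D(\phi)&\to\out.\label{eq:r6}
\end{align}
A repeated premise in \eqref{eq:r3} is listed once. The program $\Pi^+$ has $\delta=0$, and $\Pi^-$ has $\delta=(1,0,\ldots,0)$.

An atom is named by its letter and its parameters. A clause is named by its line and its free parameters. The \textbf{type} of a node is its name with the values omitted. There are $14$ letters and lines, and at most $3L^3$ maps. Hence there are at most $14(K+1)\cdot3L^9\leqslant L^{11}$ types. The values of a node have at most $12\log L+1\leqslant13\log L$ bits in total, and each type has at most $L^{13}$ nodes. Thus $|\Pi^+|\leqslant L^{24}$.

\emph{Step 3: the gap.} Turn on the $K^4$ switches $\at X_i(g_t,0)$. Then $\Pi^+$ derives, level by level, all atoms $\at R,\at A,\at B,\at C$ whose values are zero, and it accepts.

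Now let $\delta$ be arbitrary, and let at most $L$ switches be on. Define $Y_0=\{0\}$ and
\[
Y_i=\{y'=y+\beta\bm e_i:\ y\in Y_{i-1},\ \beta\in\F_2,\ \at X_i(g_t,g_t(y'))\text{ is on for all }t\}.
\]
We have $|Y_i|\leqslant L$, since by \eqref{eq:expand} any $L+1$ elements of $Y_i$ would need $L+1$ switches. We claim that
\begin{align}\label{eq:sound}
\at R_i(\phi',a';\psi,b)\text{ is derived}\ \Longrightarrow\ \text{some }y'\in Y_i\text{ has }\phi'(y')=a'\text{ and }\psi(y')=b .
\end{align}
This holds for $i=0$. For $i\geqslant1$, choose $\phi$ injective on $Y_{i-1}$. By \eqref{eq:r4}, the atom $\at C_i(\phi;\phi',a';\psi,b)$ is derived. So the premises of \eqref{eq:r3} are derived for some $a,\beta$. By \eqref{eq:r1} and induction, there is a vector $y\in Y_{i-1}$ with $\phi(y)=a$, and it is unique. Put $y'=y+\beta\bm e_i$. By uniqueness, every derived atom $\at A_i(\phi,a,\beta;\chi,b')$, for any map $\chi$, has $b'=\chi(y')$. The premises $\at B_i$ and \eqref{eq:r2} now show that $y'\in Y_i$. The other two premises give $\phi'(y')=a'$ and $\psi(y')=b$. This proves \eqref{eq:sound}.

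Suppose that the program accepts, and choose $\phi$ injective on $Y_K$. By \eqref{eq:r5}, \eqref{eq:r6} and \eqref{eq:sound}, a single $y\in Y_K$ satisfies $w_e(y)=\delta_e$ for all $e$. For $\Pi^-$ this contradicts $\sum_ew_e=0$. If no switch is on, it contradicts $Y_K=\emptyset$, so $\Pi^+$ rejects $\emptyset$.

\emph{Step 4: equivalence.} Let $\Gamma=\F_2^K$, and let $\gamma^{(i)}$ be $\gamma$ with all coordinates after the $i$-th set to zero. In $\at X_i$, $\at R_i$ and $\at C_i$, the element $\gamma$ adds $\chi(\gamma^{(i)})$ to the value that follows a map $\chi$. In $\at A_i$ and $\at B_i$, it adds $\phi(\gamma^{(i-1)})$ to $a$ and $\gamma_i$ to $\beta$. It adds $\psi(\gamma^{(i)})$ to the last value of $\at A_i$. The free values of each clause are shifted accordingly. For \eqref{eq:r1}, this is consistent because
\[
\psi(\gamma^{(i-1)})+\gamma_i\psi(\bm e_i)=\psi(\gamma^{(i)}).
\]
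As a map from $\Pi^+$ to $\Pi^-$, the element $\gamma$ preserves all adjacencies except possibly those between the clauses \eqref{eq:r5} and the atoms $\at R_K(\phi,\cdot\,;w_e,\cdot)$. It preserves these if $w_e(\gamma)=\delta_e$, with the $\delta$ of $\Pi^-$. Put
\[
\Gamma_P=\{\gamma:\ w_e(\gamma)=\delta_e\text{ for every test }w_e\text{ named by a type in }P\}.
\]
Conditions (i) and (ii) of Lemma~\ref{lem:shift} hold. It remains to choose the tests so that (iii) holds.

Each type names at most one test. The shift on a type is given by at most $13\log L$ linear forms in $\gamma$, and these forms depend on no other test. For $|P|<p$, let $\Lambda_P$ be the span of the forms of the types in $P$ and of the tests named in $P$. Then $\dim\Lambda_P\leqslant14p\log L$.

Choose the tests uniformly at random subject to $\sum_ew_e=0$. Any $p$ of them are independent and uniform. So if $P$ does not name $w_e$, then
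\[
\Pr[w_e\in\Lambda_P]\leqslant L^{14p}2^{-K}\leqslant L^{-14p}.
\]
There are at most $L^{12p}$ pairs $(P,e)$. We may therefore fix tests for which none of these events occurs. Now let $\gamma\in\Gamma_P$, and suppose that $\tau$ names a new test $w_e$. Some vector is annihilated by $\Lambda_P$ but not by $w_e$. Adding it to $\gamma$ if necessary gives $\gamma_\tau$. If $\tau$ names no new test, take $\gamma_\tau=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $c=1/2200$ and $p=k+2$. Let $L$ be the largest power of two with $L^{26}\leqslant N$, and let $K$ be the least power of two with $K\geqslant28p\log L$. For large $N$, the assumption $\log N\leqslant k\leqslant N^c$ gives
\[
K\leqslant k^3\leqslant N^{1/27}\leqslant L .
\]
Put $r=\lfloor\log S/(13\log k)\rfloor$, so that $8\leqslant r\leqslant k\leqslant L^{1/3}$. Lemmas~\ref{lem:gap} and~\ref{lem:pair} give an instance of size at most $L^{26}$ with
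\[
\opt(G)\leqslant(K^4+1)^r\leqslant k^{13r}\leqslant S .
\]
Every $p$-WL-bounded rule has expected tree size at least
\[
\frac{(L/r)^{r-1}}{L+1}\geqslant L^{2(r-1)/3-2}\geqslant L^{r/3}\geqslant N^{r/81}\geqslant N^{c\log S/\log k},
\]
where the last step uses $r\geqslant\log S/(26\log k)$.
\end{proof}

We can now state the trade-off. Let $T_k(N)$ be the least $T$ with the following property: for every finite dataset of instances of size at most $N$ with $\opt(G)\leqslant N$, some $k$-anchor GNN has expected tree size at most $T$ on each of them.

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ such that, for every fixed $\epsilon>0$ and all large $N$,
\begin{align}
T_k(N)=\begin{cases}
2^{\Omega(N/(k+1))}&\text{if }k+1\leqslant c\log N,\\[2pt]
N^{\Theta_\epsilon(\log N/\log k)}&\text{if }(\log N)^{1+\epsilon}\leqslant k\leqslant N^c .
\end{cases}
\end{align}
Moreover, $T_k(N)=N^{O(1)}$ if and only if $k=N^{\Omega(1)}$. The same statements hold with arbitrary $(k+2)$-WL-bounded rules in place of $k$-anchor GNNs.
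\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:rbound}, since $r(k,S)\leqslant r(k,N)$. The lower bounds are Theorem~\ref{thm:threshold}(b) and Theorem~\ref{thm:tradeoff} with $S=N$. By Lemma~\ref{lem:bounded}, all three apply to both classes of rules. The statement on polynomial trees follows because $T_k(N)$ is nonincreasing in $k$.
\end{proof}

\subsection{The linear overhead of Subgraph GNNs is necessary}

Identifiers and random features take a network outside the WL hierarchy. One might therefore hope to match Subgraph GNNs at the cost of plain message passing. We show that this is impossible.

\begin{definition}[Labeled MP-GNN]
A \textbf{labeled MP-GNN} has the layers of Definition~\ref{def:gnn} with $k=0$, but each node may use its own arbitrary functions. These may depend on the index of the node, on the whole matrix $\bm A$, and on shared random bits. The summands of both sums are fixed-point vectors. The branching variable is any randomized function of the scores of the free variables. The \textbf{capacity} $\kappa$ is the product of the depth, the dimension of the summands and the number of bits per coordinate.
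\end{definition}

A Subgraph GNN in the sense of \citet{zhou}, evaluated in fixed point on $s$ sampled anchors, is a labeled MP-GNN. Its capacity is $O(s)$ times that of one of its copies.

\begin{theorem}\label{thm:cost}
There is an absolute constant $c>0$ such that the following holds for all large $N$ and all integers $1\leqslant t\leqslant N^{1/4}$. There is a family of instances of size at most $N$, with $O(N)$ nonzero coefficients and differing only in $\bm b$, such that:
\begin{itemize}
\item[(a)] Strong Branching solves each of them with two leaves. So does one Subgraph GNN of constant depth and width, with $O(\log N)$-bit features and no exchange terms.
\item[(b)] Every labeled MP-GNN of capacity $\kappa\leqslant cN/(t\log N)^4$ has expected tree size at least $2^{t-2}$ on one of them.
\end{itemize}
\end{theorem}

Taking $t$ to be a large multiple of $\log N$ shows that polynomial trees require $\kappa=\Omega(N/\log^8N)$. In particular, if each copy has polylogarithmic capacity, subgraph sampling can save at most a polylogarithmic factor.

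The proof uses the following result \citep{razborov}. Alice holds $J_1\subseteq\{1,\ldots,M\}$ and Bob holds $J_2\subseteq\{1,\ldots,M\}$, with $|J_1\cap J_2|\leqslant1$. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(M)$ bits.

\begin{proof}
Let $q$ be a power of two with $t\log N<q\leqslant2t\log N$, and let $M=\lfloor N/(20q)\rfloor$. Following \citet{ks}, let $E_1,\ldots,E_M\subseteq\F_q^2$ be the graphs of distinct polynomials of degree at most $\log N$. Each has $q$ points, and any two share at most $\log N$ points. So no $E_j$ is covered by $t$ others.

Consider the program $\Pi$ with switches $\at X_1,\ldots,\at X_M$ and clauses
\[
\at X_j\to\at Y_e\quad(j\in J_1,\ e\in E_j),\qquad\qquad\textstyle\bigwedge_{e\in E_j}\at Y_e\to\out\quad(j\in J_2).
\]
For $j\notin J_1$ or $j\notin J_2$, we keep the corresponding rows but raise their right sides by one, which makes them redundant. The family consists of the instances $G(\Pi;t+1)$ with $J_1\cap J_2=\{j^*\}$ for some $j^*$. They have size at most $10Mq+q^2+4\leqslant N$ and $O(Mq)$ nonzero coefficients. By the covering property and Lemma~\ref{lem:horn}, a node with at most $t$ fixed variables is closed if and only if $x_{j^*}$ is fixed.

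(a) The root has LP value $0$. Both children of $j^*$ have value $1$, and all other children have value at most $3/4$. So Strong Branching selects $j^*$.

The Subgraph GNN first marks the atoms that share a row with its anchor. It then performs four rounds on the rows whose coefficients are all $\pm1$. If such a row has more marked variables of coefficient $+1$ than its right side, it marks its variable of coefficient $-1$. The score is $1$ if the objective variable $z$ is marked, and $0$ otherwise. Among the binary variables, only $j^*$ receives score $1$.

(b) Suppose that a labeled MP-GNN has expected tree size below $2^{t-2}$ on the whole family. Given any $J_1,J_2$ with $|J_1\cap J_2|\leqslant1$, Alice and Bob simulate it with the feature $z^*$ set to $1$. Bob owns the rows of the second kind of clause. The nodes $\at Y_e$ and $\out$ are shared. Alice owns all other nodes, including all binary variables. Each player knows the features of the nodes that he or she owns or shares, and no edge joins Alice's nodes to Bob's.

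In each layer the players exchange their partial sums for the at most $q^2+1$ shared nodes and for the global sum. One evaluation of the network thus costs $O(q^2\kappa\log N)$ bits. Alice then fixes the selected variable to a uniformly random value. After $t$ such steps, she sends the selected indices that lie in $J_1$. Bob reports an intersection if one of them lies in $J_2$.

The protocol never errs on disjoint sets. On intersecting sets, let $\pi$ be the probability that it misses $j^*$. Each sequence of $t$ values along which $j^*$ is missed gives a distinct node of depth $t$ in the B\&B tree. The expected tree size is therefore at least $2^t\pi$, and so $\pi<1/4$. The communication bound gives $tq^2\kappa\log N=\Omega(M)$, that is, $\kappa=\Omega(N/(t\log N)^4)$.
\end{proof}

\section{Conclusion}

In the worst case, the expressive power of a branching network determines how close it can come to the smallest search tree. A fixed number $k$ of anchors guarantees polynomial trees exactly when the optimal tree has fewer than $2^{k+1}$ leaves. On instances with trees of linear size, $(\log N)^{1+\epsilon}\leqslant k\leqslant N^c$ anchors give $N^{\Theta(\log N/\log k)}$ leaves. The overhead of the first anchor cannot be removed by sampling or by breaking symmetry.

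These results have limits. Like earlier representation theorems, the upper bound does not control the size or trainability of the network. The lower bounds use constructed instances, and they do not cover rules that carry information between branches, such as pseudocosts. For $k\geqslant\log N$ with $k=\Theta(\log N)$, our bounds on the exponent differ by a factor of $\log\log N$. Closing this gap, and finding natural instance classes on which few anchors suffice, remain open.

\end{document}
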